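# RECOGNIZING THE DOMAIN OF A LEGENDRE TRANSFORM IS NP-HARD IN THREE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The Legendre transform of a differentiable, strictly convex function on an open convex set is defined on the image of the gradient. Rockafellar **(10)** proved that this image is convex when the function is infinitely steep at the boundary, and showed by an example that without steepness it need not be. One would like to complete his theorem by describing the sets which then occur. We show that in $R^3$ no such description can be tested in polynomial time, unless P = NP. This is so even for a rectangular box with disjoint pyramids cut out of its top face. From the apex of each pyramid there must issue a ray which avoids the image, and these rays cannot hide one another cyclically. The choice of the rays turns out to encode Boolean satisfiability. When the pyramids are shrunk to needles there is no choice, and we obtain an exact criterion by linear programming.

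**2. Statement of results.** Throughout, $n\ge2$. A set $V\subset R^n$ will be called a *Legendre domain* if $V=\nabla h(U)$, where $U$ is a non-empty open convex set and $h$ is differentiable and strictly convex on $U$. We call it a *smooth* Legendre domain if $U$ can be taken bounded and $h$ of class $C^\infty$, with positive definite Hessian. The example in **(10)** shows that the outside of a parabola is a Legendre domain.

Non-convex gradient images have since been studied mainly in optimal transport, with the source and the densities given. Caffarelli **(3)** showed that a non-convex target can make the transport map discontinuous. Chodosh, Jain, Lindsey, Panchev and Rubinstein **(4)** proved that, for uniform densities on smooth Jordan domains and a convex source, this happens whenever a boundary arc of the target has total curvature below $-\pi$; see also Wolfson **(12)**. Recent work describes the discontinuities **(7)** and gives explicit smooth maps from a disc onto non-convex domains **(9)**. We know of no earlier lower bound on the difficulty of recognizing a gradient image.

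Let $\Omega$ be a product of $n$ bounded open intervals. Its *top* is the face on which $y_n$ is greatest. A *pit* is a set $C=p+D$ with the following properties: the *apex* $p$ lies in $\Omega$; the convex cone $D\ne\{0\}$ is generated by finitely many vectors with positive last coordinate; and $C$ meets the boundary of $\Omega$ only in the relative interior of the top. A *pitted box* is a set

$$V=\Omega\setminus(C_1\cup\dots\cup C_N),\tag{2.1}$$

where the pits $C_j=p_j+D_j$ are pairwise disjoint and $D_j\cap D_k=\{0\}$ for $j\neq k$.

THEOREM 1. *It is NP-hard to decide whether a pitted box in $R^3$ is a Legendre domain. More precisely, from a Boolean formula one can construct in polynomial time a pitted box $V\subset R^3$ such that:*

(a) *if the formula is satisfiable, $V$ is a smooth Legendre domain;*

(b) *if it is not, $V$ is not the gradient image of any differentiable convex function on an open convex set.*

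*The parts removed from the box are solid pyramids with rectangular bases, and all vertices have integer coordinates of polynomially bounded magnitude. The same holds in each fixed dimension $n>3$, with three-dimensional pits.*

This is a lower bound only; we do not prove that the problem belongs to NP. The other two theorems show that the hardness depends both on the width of the pits and on the dimension. A pit consisting of a single ray will be called a *needle*.

THEOREM 2. *A pitted box in $R^n$ whose pits are needles is a Legendre domain if and only if there are affine functions $A_1,\dots,A_N$ such that*

$$A_j>A_k\ \text{ on } C_j\qquad\text{whenever } k\ne j.\tag{2.2}$$

*It is then a smooth Legendre domain. For rational data the condition can be tested in polynomial time.*

Condition (2.2) is the piecewise linear separability used in pattern classification **(1)**.

THEOREM 3. *Every pitted box in $R^2$ is a smooth Legendre domain.*

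**3. Proofs.** We first establish a necessary condition and a sufficient condition for pitted boxes. Theorems 2 and 3 follow quickly from these. For Theorem 1 we then construct boxes on which the two conditions agree.

LEMMA 1. *Suppose the pitted box (2.1) equals $\nabla h(U)$, where $h$ is differentiable and convex on the open convex set $U$. Then there are rays $R_j\subset C_j$ issuing from $p_j$, and affine functions $A_j$, such that $A_j>A_k$ on $R_j$ for $k\ne j$.*

*Proof.* Let $f$ be the closed convex extension of $h$, equal to $+\infty$ off $\operatorname{cl}U$, and let $g=f^*$ be its conjugate. Then $g$ is finite on the convex hull of $V$. Near $p_j$, the set $V$ contains all points whose direction from $p_j$ is nearly orthogonal to the last axis. Hence $g$ is finite near $p_j$ and has a subgradient $x_j$ there.

We have $p_j\in\partial f(x_j)$ and $p_j\notin V$, so $x_j$ is a boundary point of $U$. Choose $d_j$ with $\langle d_j,x-x_j\rangle<0$ for all $x\in U$. The ray $R_j=\{p_j+sd_j: s\ge0\}$ lies in $\partial f(x_j)$. It misses $V$, because $p_j+sd_j=\nabla h(x)$ with $s>0$ would give $s\langle d_j,x-x_j\rangle\ge0$ by monotonicity of $\partial f$. Thus an initial segment of $R_j$ lies in the cone $C_j$, and so does all of $R_j$.

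The function $A_j(y)=\langle x_j,y\rangle-f(x_j)$ is at most $g$, with equality on $R_j$. Suppose $A_k(y)=g(y)$ for some $y\in R_j$ and $k\ne j$. Then $g$ is affine on $[p_k,y]$. Since $y\notin C_k$, this segment leaves $C_k$ at once, and one of its inner points has the form $\nabla h(x)$ with $x\in U$. Now $x$ is a subgradient of $g$ at that point, and hence all along the segment. The segment is therefore contained in $\partial f(x)$, contrary to differentiability. ∎

The converse requires a way of obtaining a prescribed image exactly. Let $K$ be a compact convex set with non-empty interior and a unique outer unit normal $\nu(x)$ at each boundary point. Let $f$ be differentiable and strictly convex on $R^n$, and put

$$g(y)=\max_{x\in K}\{\langle x,y\rangle-f(x)\}.\tag{3.1}$$

The maximizer is unique, so $g$ is of class $C^1$ and the maximizer is $\nabla g(y)$. The set on which $\nabla g=x$ is the point $\nabla f(x)$ when $x\in\operatorname{int}K$. When $x$ is a boundary point it is the ray

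$$E_x=\{\nabla f(x)+s\nu(x):s\ge0\}.$$

LEMMA 2. *Let $V$ be a bounded open set containing $\nabla f(\operatorname{int}K)$. Suppose that each ray $E_x$, once outside $V$, remains outside. Then $V$ is a smooth Legendre domain.*

*Proof.* Let $C=R^n\setminus V$ and $\omega(y)=(1+|y|^2)^{1/2}$. We shall make $g$ strictly convex on $V$ without changing it on $C$.

Fix $z\in V$. Put $x=\nabla g(z)$, and let $\ell$ be the affine function tangent to $g$ at $z$. If $x\in\operatorname{int}K$, let $L=1$. Otherwise let $L(y)=c-\langle\nu(x),y-z\rangle$, with $c>0$ so small that $L<0$ on $E_x\cap C$.

Since $g$ differs from the support function of $K$ by a bounded amount, the functions $(g-\ell)/\omega$ and $L/\omega$ extend continuously to the compactification of $C$ by the sphere of directions. The first is non-negative. It has zeros there only when $x$ is a boundary point, and they are the points of $E_x\cap C$ and the direction $\nu(x)$. At these zeros $L/\omega$ is negative. By compactness, for small $\varepsilon>0$ and still smaller $\varepsilon'>0$, the function

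$$q=\ell+\varepsilon L+\varepsilon'\omega$$

satisfies $q<g$ on $C$. It also has positive definite Hessian, and $q(z)>g(z)$.

Choose a sequence $q_k$ of such functions for which the sets $\{q_k>g\}$ cover $V$. With $\theta(s)=(1+\max(s,0)^2)^{1/2}-1$, put

$$\tilde g=\sum_{k\ge1}2^{-k}\,[\,g+\theta(q_k-g)\,].$$

The function $a+\theta(b-a)$ is convex and non-decreasing in both variables, and its derivative in $b$ is positive when $b>a$. Each bracket is therefore convex, and is locally strongly convex where $q_k>g$. It agrees with $g$ near $C$, so its gradient lies in $K$ and the series converges in $C^1$ on bounded sets. Thus $\tilde g$ is locally strongly convex and greater than $g$ on $V$, and it agrees with $g$ to first order on $C$.

We next smooth $\tilde g$ by a standard device, for which compare **(6)**. Let $(\chi_i)_{i\geq1}$ be a locally finite smooth partition of unity on $V$ with compact supports. Put $\hat g=\sum\chi_ig_i$ on $V$, where the $g_i$ are mollifications of $\tilde g$, and put $\hat g=g$ on $C$. There is a positive continuous function $m$ on $V$ such that $\nabla^2g_i\ge mI$ on the support of $\chi_i$ whenever the mollification is fine enough. Since $\sum\chi_i=1$, the difference $\nabla^2\hat g-\sum\chi_i\nabla^2g_i$ is a sum whose $i$th term involves only derivatives of $\chi_i$ multiplied by $g_i-\tilde g$ or its gradient. We choose $g_i$ so that this term has norm at most $2^{-i-1}m$, and so that $|\chi_i(g_i-\tilde g)|\le2^{-i}(\tilde g-g)$. Then $\hat g$ has positive definite Hessian on $V$, and $g\le\hat g\le2\tilde g-g$. In particular $\hat g$ is differentiable at the points of $C$, with gradient $\nabla g$.

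The function $\hat g$ is convex. Otherwise its excess over some chord would have a positive maximum at an inner point. That point cannot lie in $V$, where the Hessian is positive. Nor can it lie in $C$, where the tangent plane lies below all of $\hat g$.

Finally, $\hat g$ differs from the support function of $K$ by a bounded amount, so the range of $\nabla\hat g$ lies between $\operatorname{int}K$ and $K$. The image of $C$ lies in the boundary of $K$, while $V$ is mapped diffeomorphically onto an open set. This open set must be $\operatorname{int}K$. The restriction of $\hat g^*$ to $\operatorname{int}K$ is the required function $h$. ∎

It is convenient to view the pits in perspective. Adding a linear function to $h$ translates $V$, so we may assume that every apex has positive last coordinate. On the half-space $y_n>0$ use the coordinates

$$u=(y_1,\dots,y_{n-1})/y_n,\qquad t=1/y_n.$$

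From now on *height*, *above* and *below* refer to $t$, and the hyperplane $t=0$ is the *floor*. A ray in the direction $(b,1)$ becomes a segment ending at the floor point $(b,0)$. The closure of the image of a pit is thus a *spike*: the convex hull of a point of positive height, its *tip*, and a polytope in the floor, its *base*. The spikes of a pitted box are pairwise disjoint. Conversely, any finite family of disjoint spikes comes from a pitted box; one puts the top of $\Omega$ beyond all the apexes and then takes the other faces far enough away.

An affine function $\langle x,y\rangle+\varphi$, divided by $y_n$, becomes the affine function $\langle x,(u,1)\rangle+\varphi t$. We call $\varphi$ its *slope*. In Lemma 1, by considering $A_k-A_j$ on a line $u=\text{const}$, we find that the slopes satisfy

$$\varphi_j<\varphi_k\quad\text{whenever a point of $R_k$ is directly above a point of $R_j$},\quad k\ne j.\tag{3.2}$$

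This is the idea of Edelsbrunner's acyclicity theorem for projections of convex polyhedra **(5)**.

Let $\Gamma(u,t)$ be the maximum of a finite family of affine functions. A member is *active* at the points where it equals $\Gamma$. We say that $\Gamma$ is *adapted* to a family of spikes if two conditions hold. First, no member is active at points of two different spikes. Second, each spike has a point in its base at which all the members active somewhere on that spike are active.

LEMMA 3. *A pitted box whose spikes admit an adapted function is a smooth Legendre domain.*

*Proof.* Regard the members of the family as affine functions of $y$, and let $G$ be their maximum. Let $X_j$ be the convex hull of the gradients of those active somewhere on the $j$th spike. Then $\partial G(y)\subset X_j$ for $y\in C_j$. Let $d_j\in D_j$ be the unit vector corresponding to the distinguished point of the base. Adaptedness gives numbers $c_j$ with

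$$\langle d_j,x\rangle=c_j\ \text{ on }X_j,\qquad \langle d_j,x\rangle<c_j\ \text{ on }X_k\quad(k\ne j).$$

Let $K_0$ be the intersection of the half-spaces $\langle d_j,x\rangle\le c_j$ with a closed ball containing all the $X_j$ in its interior. It has interior points, since every $d_j$ has positive last coordinate. Choose an open neighbourhood $W_j$ of $X_j$ on whose closure all the constraints defining $K_0$, except the $j$th, are strict. Put

$$f_0(x)=\max_{y\in\operatorname{cl}\Omega}\{\langle x,y\rangle-G(y)\}.$$

Let $y\in C_j\cap\operatorname{cl}\Omega$. The maximizers of $\langle x,y\rangle-f_0(x)$ over $R^n$ form the sum of $\partial G(y)$ and the normal cone of $\operatorname{cl}\Omega$ at $y$. That cone is either $\{0\}$ or the non-negative last axis. The maximizers over $K_0$ therefore form exactly $\partial G(y)$, which lies in $W_j$ and on the boundary of $K_0$.

Let $K$ be the closed $\delta$-neighbourhood of the set of points at distance at least $2\delta$ from the complement of $K_0$. It has unique normals, lies in $\operatorname{int}K_0$, and tends to $K_0$ as $\delta\to0$. For small $\delta$ it coincides in $W_j$ with the half-space $\langle d_j,x\rangle\le c_j-\delta$. By compactness we can fix $\delta$ so that the following holds for every $j$ and every $y\in C_j\cap\operatorname{cl}\Omega$: the maximizers of $\langle x,y\rangle-f_0(x)$ over $K$ lie in $W_j$, and the maximum over $K$ is smaller than that over $K_0$.

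By compactness again, this remains true when $f_0$ is replaced by any function sufficiently close to it on $K_0$. Choose such a function $f$ which is smooth and strictly convex, with $\nabla f(R^n)\subset\Omega$. A convex combination of a fine mollification of $f_0$ and, with small weight, any smooth strictly convex function with gradient in $\Omega$ will do. For $y\in C_j\cap\operatorname{cl}\Omega$ the maximizer in (3.1) is now a boundary point of $K$ with normal $d_j$.

It follows that $\nabla f(\operatorname{int}K)\subset V$. Each ray $E_x$ starts in the convex set $\Omega$ and cannot return after leaving it. If it meets $C_j$ within $\Omega$, its direction is $d_j$ and it remains in $C_j$. Lemma 2 applies. ∎

We can now prove Theorem 2. Necessity is Lemma 1. If $d_j$ is the unit direction of $C_j$, condition (2.2) says that

$$A_j(p_j)>A_k(p_j),\qquad\langle\nabla A_j-\nabla A_k,d_j\rangle\ge0\qquad(k\ne j).$$

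This is a homogeneous system of linear inequalities, so its solvability can be tested in polynomial time. The $d_j$ are distinct. Hence adding $\varepsilon\langle d_j,\cdot\rangle$ to each $A_j$, with $\varepsilon>0$ small, makes all the inequalities strict. The maximum of the resulting functions is adapted, and Lemma 3 gives sufficiency.

For Theorem 3 we show by induction that disjoint spikes in the plane admit affine functions, each strictly the largest on its own spike. Suppose there are at least two spikes, and choose one with the highest tip. Every other spike lies to its left or to its right; say some lie to its left. The line through its left edge, moved slightly to the left, strictly separates these from all the rest. Take the functions given by induction for the two groups. To those of the left group add a large multiple of an affine function which vanishes on the line and is positive on its left. This completes the induction, and Lemma 3 applies.

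We turn to Theorem 1, beginning with its combinatorial part. A *grid system* is a finite set of directed unit edges of the lattice $Z^2$, with certain vertices marked as *gates*. A gate has exactly three edges. The two collinear ones both leave it and the third enters it, or else the reverse. Within distance 3 of a gate there is no other gate, and the figure consists of the straight continuations of its three edges. Every other vertex $v$ is a *node* and carries a real unknown $z_v$.

An edge from a node $v$ to a node $v'$ imposes the condition $z_v<z_{v'}$. A gate with neighbours $v,v',v''$, of which $v'$ and $v''$ are opposite, imposes

$$z_v<\max(z_{v'},z_{v''})\qquad\text{or}\qquad z_v>\min(z_{v'},z_{v''}),\tag{3.3}$$

according as the edge at $v$ enters or leaves the gate. Each condition is preserved by decreasing an unknown which its edge leaves, or by increasing one which its edge enters. We call this *monotonicity*. The conditions (3.3) are the two halves of the betweenness relation, whose hardness without planarity is due to Opatrny **(8)**.

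LEMMA 4. *From a Boolean formula one can construct in polynomial time a grid system, with polynomially bounded coordinates, which is solvable if and only if the formula is satisfiable.*

*Proof.* De Berg and Khosravi **(2)** proved that satisfiability remains NP-complete under the following restrictions. Each clause has at most three literals, all positive or all negative. The variable–clause graph is drawn in the plane without crossings, with the variables on a horizontal line, the positive clauses and their edges on one side, and the negative ones on the other. By repeating literals along parallel edges, we may assume that each clause has exactly three edges.

Replace each clause by a small triangle with an unknown at each corner, one side facing each of its edges. Replace a variable with $p$ positive and $q$ negative occurrences by a polygon with unknowns at its corners. These are $s_0$ at the left end, $r$ at the right end, $s_1,\dots,s_p$ from left to right on the positive side, and $s_{-1},\dots,s_{-q}$ from left to right on the negative side.

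Widen the edge of the $i$th positive occurrence to a strip with corners $s_{i-1},s_i,b,a$ in cyclic order, where $ab$ is a side of the clause triangle. Impose

$$s_{i-1}<\max(r,s_i),\qquad s_i<\max(s_{i-1},a),\qquad a<\max(s_i,b).\tag{3.4}$$

For the $i$th negative occurrence use a strip with corners $s_{1-i},s_{-i},b,a$, and impose

$$s_{1-i}>\min(r,s_{-i}),\qquad s_{-i}>\min(s_{1-i},a),\qquad a>\min(s_{-i},b).\tag{3.5}$$

The three strips of a clause are oriented alike, so its three pairs $(a,b)$ run cyclically around its triangle.

Given a solution, call a variable false if $r\le s_0$ and true otherwise. For a false variable, (3.4) gives $s_0<s_1<\dots<s_p$, and then $s_i<a<b$ at every positive occurrence. For a true variable, (3.5) similarly gives $a>b$ at every negative occurrence. Neither inequality can hold all the way around a triangle. Hence every clause is satisfied.

Conversely, take a satisfying assignment. For a false variable choose $r<s_0<s_{\pm1}<s_{\pm2}<\cdots$, all less than 0. For a true one choose $r>s_0>s_{\pm1}>s_{\pm2}>\cdots$, all greater than 4. Give the corners of a positive clause the values $1,2,3$ so that $a<b$ on two sides, the remaining side belonging to a true variable. For a negative clause arrange that $a>b$ on two sides, the remaining side belonging to a false variable. Then (3.4) and (3.5) hold.

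The triples occurring in these conditions are the triangles of a triangulation of the polygons and strips. Put a gate in each triangle and join it to its three unknowns, with arcs directed as in (3.3). The resulting graph is planar.

Several arcs entering an unknown $z$ may be transferred to a new unknown $z'$, with an arc from $z'$ to $z$. This does not affect solvability: in one direction use monotonicity, and in the other take $z'$ slightly less than $z$. The corresponding statement holds for leaving arcs. In particular, arcs may be subdivided.

Each unknown other than an $r$ has degree at most 5, and at an $r$ the entering arcs are consecutive. At any unknown of degree greater than 4 there are thus two consecutive arcs directed alike. Transferring such pairs reduces all degrees to at most 4 and preserves planarity.

A planar graph of maximum degree 4 can be drawn without crossings along the edges of a grid of polynomial size, in polynomial time **(11)**. Magnify the drawing. At a gate, either of the two collinear arcs can be diverted to the unused direction, so any of the three arcs can be made the perpendicular one. After a further magnification and subdivision we have a grid system. ∎

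We now represent each condition of a grid system by a small group of spikes in $R^3$, called a *tile*. A tile $T$ has a centre $c_T$ and a radius $\rho_T$. For an edge between nodes these are its midpoint and $1/2$. For a gate they are the gate and 1. The nodes involved in the condition are the *terminals* of $T$; they are corners of the diamond $\|u-c_T\|_1\le\rho_T$.

The spikes of a tile are to be disjoint and to lie over the interior of its diamond, except for one tip over each terminal. We require two further properties.

(i) Choose in each spike a segment from the tip to the base, and assign numbers to the corresponding rays in accordance with (3.2). Then the numbers at the terminals satisfy the condition which $T$ represents.

(ii) For any numbers satisfying that condition, there is an adapted function which is affine near each terminal tip, with the given number as its slope. The neighbourhoods of the tips do not depend on the numbers.

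Consider first an edge from $v$ to $v'$, and let two positive heights be prescribed for the tips. Draw segments from $v$ and $v'$ into the interior of the diamond, crossing transversally. Lift them to segments descending from the tips to the floor. If the first ends soon enough after the crossing, it passes below the second, which gives (i). A plane $t=\lambda(u)$ parallel to both segments separates them strictly. For $\varphi<\varphi'$, the function

$$\varphi t+(\varphi'-\varphi)\max(0,t-\lambda(u))$$

gives (ii). Both properties survive if the floor points are enlarged to small squares and the heights of the tips are slightly changed.

For a gate, apply a similarity of the floor so that, in coordinates $(\xi,\zeta)$, the diamond is $|\xi|+|\zeta-2|\le18$ and

$$v=(0,20),\qquad v'=(-18,2),\qquad v''=(18,2).$$

Define a coordinate $w$ by $t=\zeta+\eta w$, where $\eta\neq0$ is a small rational number. We use a triangle $S_0$ and three segments, each lying in a plane $w=\text{const}$:

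| Spike | Tip $(\xi,\zeta)$ | Base $(\xi,\zeta)$ | $w$ |
|---|---|---|---|
| $S_0$ | $(0,20)$ | from $(-4,0)$ to $(4,0)$ | $0$ |
| $S_1$ | $(-1,10)$ | $(14,0)$ | $1$ |
| $S_2$ | $(18,2)$ | $(6,0)$ | $2$ |
| $S_3$ | $(-18,2)$ | $(2,0)$ | $25$ |

The three segments are lengthened or shortened by $O(|\eta|)$ at the base, so that they end exactly on the floor. Suppose first that $\eta>0$.

In projection on the floor, the segment from $(0,20)$ to $(s,0)$ crosses $S_3$ if $-4\le s\le0$, and crosses $S_1$ if $0\le s\le4$. Also $S_1$ crosses $S_2$, at $\zeta=16/15$. All these crossings are transversal and occur at inner points. By (3.2), either $\varphi_0<\varphi_3$ or $\varphi_0<\varphi_1<\varphi_2$. This is (i) for the first condition in (3.3).

For (ii), consider

$$L_1=\zeta-4\xi-16+w,\qquad L_2=\xi+2\zeta-4+w/25.$$

Each vanishes at an end of the base of $S_0$ and is positive at its tip. Evaluation at the endpoints shows that $L_1$ is negative on $S_1\cup S_2$ and positive on $S_3$, and that $L_2$ has the opposite signs there. Let $\kappa(w)$ be convex and piecewise linear, with breaks at $1/2$, $3/2$, $3$ and successive derivatives $k_0<k_1<k_2<k_3$. For $M>0$ and $i=1,2$, put

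$$\Gamma=\kappa(w)+M\max(0,-L_i).$$

This is the maximum of eight affine functions. Different spikes use different pieces of $\kappa$. Only one member is active on each of $S_1,S_2,S_3$, and the two active on $S_0$ are both active at the base point where $L_i=0$. Thus $\Gamma$ is adapted.

The coefficients of $w$ at the tips over $v,v',v''$ are

$$(k_0,\ k_3,\ k_2-M)\ \text{ if } i=1,\qquad (k_0,\ k_3-M/25,\ k_2)\ \text{ if } i=2.$$

Every triple with $z<\max(z',z'')$ occurs in this way. If $z''<z'$, take $i=1$, $k_0=z$, $k_3=z'$, any $k_2$ strictly between $\max(z,z'')$ and $z'$, and $M=k_2-z''$. If $z'\le z''$, take $i=2$, $k_0=z$, $k_2=z''$, $k_3=z''+1$, and $M=25(k_3-z')$. In both cases $k_1$ is any number strictly between $k_0$ and $k_2$. The function $|\eta|\Gamma$ then has the required slopes.

Taking $\eta<0$ reverses the order of heights at each crossing and changes the sign of every slope. This gives a tile for the second condition in (3.3). With $\eta$ fixed, we finally thicken all the bases by adding a sufficiently small square. The crossings and strict signs used above persist, so (i) and (ii) hold for solid spikes with rectangular bases.

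To assemble the tiles, give each node a nominal height. This is the height of the gate's tip if the node is a terminal of a gate, and 1 otherwise. Build the edge tiles with these heights. At most four tips now lie over any node. Move the tips of the edge tiles vertically, by bounded multiples of a small fixed rational number, so that the tips over each node are distinct and those of entering edges lie below those of leaving edges. The displacements are to be so small that all the tips over a node lie in one another's neighbourhoods from (ii).

The spikes are now pairwise disjoint and determine a pitted box $V$. Only finitely many tiles occur up to lattice translation, and they can be chosen rational. After a fixed dilation, the vertices of $V$ are therefore integer points of polynomially bounded magnitude. The construction takes polynomial time.

Suppose that $V$ is the gradient image of a differentiable convex function on an open convex set. Lemma 1 assigns a slope to every spike. By (3.2), the slopes of the tips over a node increase with height. Choose $z_v$ greater than the slopes of the entering tips at $v$ and less than those of the leaving tips. By (i) and monotonicity, these numbers solve the grid system. This proves (b).

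Conversely, let $(z_v)$ be a solution. To the tips over $v$, at heights $t_1<\dots<t_k$, assign numbers $\varphi_1<\dots<\varphi_k$ close to $z_v$. Since all the conditions are strict, they still hold, and (ii) supplies a function $\Gamma_T$ for each tile. At each node choose constants $b_i$ so that $b_i+\varphi_it$ is strictly the largest of these $k$ functions at $t=t_i$. It suffices to make consecutive functions cross between consecutive heights.

The terminals of a tile are affinely independent. We can therefore add an affine function of $u$ to $\Gamma_T$ so that, over each terminal and near the tip, it agrees with the function $b_i+\varphi_it$ assigned to that tip. Then

$$\Gamma_T>\Gamma_{T'}\quad\text{at the tip of $T$ over any terminal shared with $T'\neq T$}.\tag{3.6}$$

To separate the tiles elsewhere, use the affine functions

$$q_T(u)=\rho_T^2-|u-c_T|^2+|u|^2.$$

On the spikes of $T$ we have $q_T\ge q_{T'}$, with equality only over a shared terminal. For two edge tiles this holds because the diamond of an edge is the Voronoi cell of its midpoint among the midpoints of all lattice edges. If one tile is a gate, it holds because the two discs $|u-c|\le\rho$, which contain the respective diamonds, are disjoint or touch at a shared terminal.

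By (3.6) and compactness, for large $\Lambda$ we have $\Lambda q_T+\Gamma_T>\Lambda q_{T'}+\Gamma_{T'}$ on all the spikes of $T$, for every $T'\ne T$. Consequently

$$\max_T\,(\Lambda q_T+\Gamma_T)\tag{3.7}$$

is adapted to the whole family, and Lemma 3 proves (a).

For $n>3$, place the same spikes in the subspace $u_3=\dots=u_{n-1}=0$. The rays of Lemma 1 lie in the pits, so the proof of (b) is unchanged. The function (3.7), taken independent of the new coordinates, is still adapted. This finishes the proof of Theorem 1.

**4. Counterexamples.** The obstruction behind Theorem 1 appears already with three needles. Let $\Omega=(-5,5)^2\times(0,3)$ and

$$p_1=(1,0,1),\qquad p_2=(0,1,1),\qquad p_3=(0,0,1).$$

Let $C_j$ be the ray from $p_j$ through $2p_{j+1}$, with indices modulo 3. These rays are disjoint, have distinct directions, and leave $\Omega$ through the top. If (2.2) held, the affine function $B_j=A_{j+1}-A_j$ would be positive at $p_{j+1}$ and negative at $2p_{j+1}$. Then

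$$B_j(0)=2B_j(p_{j+1})-B_j(2p_{j+1})>0$$

for each $j$, although $B_1+B_2+B_3=0$. Thus a box with these three segments removed is not a Legendre domain. With only two removed it is one, by Theorem 2, since two disjoint rays can be strictly separated by a plane.

There are also minimal obstructions of arbitrarily large size. Take the grid system without gates which runs once around a large square, all edges pointing the same way. It has no solution, so its pitted box is not a Legendre domain. Now fill in any one pit. The affected tile has a single spike left, and we may take $\Gamma_T=\varphi t$ with any slope $\varphi$. The slopes can then be made to increase around the square, starting at the break. In adding an affine function of $u$ to this $\Gamma_T$, give it a large negative value at the vacated terminal. Then (3.6) holds at every remaining tip, (3.7) is adapted, and the box is a smooth Legendre domain. It remains so if further pits are filled in. Hence, whether or not P = NP, Legendre domains in $R^3$ cannot be recognized by requiring that every subfamily of a bounded number of pits yield one.
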